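# On the Optimality of Incremental Gradient for Non-Convex Highly Smooth Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental gradient (IG) takes gradient steps on the $n$ terms of a finite sum in a fixed cyclic order. Koloskova, Doikov, Stich and Jaggi showed that it reaches $\|\nabla f\|^2\le\varepsilon$ in $O(1/\varepsilon+n\sigma^2/\varepsilon^2)$ steps, where $\sigma^2$ is the variance of the gradients. This improves on earlier bounds when $\varepsilon$ is above the noise level $\sigma^2$.

We determine how far this bound can be improved at every order of smoothness. Suppose that the terms differ from their mean by functions with Lipschitz $p$-th derivatives. Above the noise level, unmodified IG then needs only $O(1/\varepsilon+n\sigma^2/\varepsilon^{3/2+1/(2p)})$ steps. We prove a matching lower bound for every deterministic method, even one that chooses its data order adaptively and uses derivatives of all orders. Below the noise level, no amount of smoothness helps the iterates of constant-stepsize IG. It does help their moving average, for which we find the exact order of the leading term.

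## 1. Introduction

We consider the search for approximate stationary points of a finite sum
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$
whose components are $L$-smooth and possibly non-convex. A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|^2\le\varepsilon$. The incremental gradient method reads the components in the order in which they are stored:
$$x_{t+1}=x_t-\gamma\nabla f_{i_t}(x_t),\qquad i_t=(t\bmod n)+1. \tag{2}$$

Let $F_0$ bound the initial gap and $\sigma^2$ the variance of the component gradients. Koloskova et al. (2024) proved that (2) finds an $\varepsilon$-stationary point within
$$LF_0\cdot O\Big(\frac1\varepsilon+\min\Big\{\frac{n\sigma}{\varepsilon^{3/2}},\frac{n\sigma^2}{\varepsilon^2}\Big\}\Big) \tag{3}$$
steps. The earlier bound was $LF_0\cdot O(n/\varepsilon+n\sigma/\varepsilon^{3/2})$, so the gain occurs for $\varepsilon>\sigma^2$. Their proof cuts the run into periods of length $\tau=\Theta(1/(L\gamma))$, called the effective correlation time. They argue informally that this time should depend on $\gamma$ and $L$ alone.

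We ask whether (3) can be improved, either by a better analysis or by a better algorithm. For functions that are only $L$-smooth, the analysis cannot be improved. For smoother functions the correlation time can be much longer than $1/(L\gamma)$, and it depends on $n$ and $\sigma$. Suppose that the $p$-th derivative of each $f_i-f$ is $H$-Lipschitz. For $\varepsilon\ge2\sigma^2$, we show that the $n$-dependent term in (3) can be replaced by
$$\frac{n\sigma^2}{\varepsilon}\cdot\Big(1+\frac{H^{1/p}F_0}{\varepsilon^{(p+1)/(2p)}}\Big).$$
The second factor is the iteration complexity of optimal $p$-th order methods, such as the cubic Newton method for $p=2$. IG attains it using gradients only.

Our contributions are the following (see Table 1).

- We prove a faster rate for IG and Single Shuffle above the noise level. The exponent $2$ in (3) drops to $7/4$ for Lipschitz Hessians, to $5/3$ for Lipschitz third derivatives, and tends to $3/2$ as $p$ grows.
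- We show that this rate is minimax optimal among all deterministic methods of any order, and among all randomized methods with a prescribed data order. The bounds match in $n,\sigma,L,H,F_0$ and $\varepsilon$, up to a factor depending only on $p$.
- We show that $\varepsilon=\sigma^2$ is a sharp threshold. Below it, (3) is tight for the iterates of IG even on convex quadratics. Averaging the iterates removes $L$ from the leading term, and we prove that no averaging rule improves that term further.

| Regime and output | Koloskova et al. (2024) | This work | Matching lower bound holds for |
|---|---|---|---|
| $\varepsilon\ge2\sigma^2$, iterates | $\dfrac{n\sigma^2LF_0}{\varepsilon^2}$ | $\dfrac{n\sigma^2H^{1/p}F_0}{\varepsilon^{3/2+1/(2p)}}$ | all deterministic methods |
| $\varepsilon\le\sigma^2/2$, iterates | $\dfrac{n\sigma LF_0}{\varepsilon^{3/2}}$ | the same | IG, any constant stepsize |
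| $\varepsilon\to0$, averages ($\nabla^2f$ Lipschitz) | not studied | $\dfrac{n\sigma^{2-1/p}H^{1/p}F_0}{\varepsilon^{3/2}}$ | IG, any constant stepsize and averaging |

*Table 1. The main $n$-dependent term of the complexity, when $H$ is small enough to give an improvement. Section 5 has the full bounds.*

## 2. Related work

**Incremental and shuffled methods.** The non-convex rates preceding (3) are due to Mishchenko et al. (2020), Lu et al. (2022) and Mohtashami et al. (2022). Liu (2026) removed the factor $n$ from the optimization term of random reshuffling on convex problems. Li (2026) obtained sharp rates for random reshuffling on strongly convex problems with Lipschitz Hessians. Lower bounds for these algorithms mostly concern convex or Polyak–Łojasiewicz objectives; see the survey of Emmanouilidis (2026). Our examples in Appendix C treat small and large stepsizes separately, as Safran and Shamir (2020) do, and use rotating components, as Kim et al. (2025) do.

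**Higher-order smoothness.** In our normalization, $p$-th order methods need $\Theta(\varepsilon^{-(p+1)/(2p)})$ iterations on a single function (Nesterov and Polyak, 2006; Birgin et al., 2017; Carmon et al., 2020). The closest lower bound to ours is that of Emmenegger et al. (2022). They show that, without a variance bound, deterministic methods need $n$ times as many queries on a finite sum. Wu et al. (2026) determine the corresponding factor $n^{1-1/(2p)}$ for randomized methods.

Our hard instance combines three known devices: the chain of Carmon et al. (2020), the removal of a link from the components being queried (Woodworth and Srebro, 2016; Emmenegger et al., 2022), and a smooth indicator that confines the noise to the current link (Arjevani et al., 2023). The use of averaging under a Lipschitz Hessian appears in Fang et al. (2019), who obtain the exponent $7/4$ for SGD with independent samples.

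**Similarity of the components.** In distributed optimization, an assumed bound on $\|\nabla^2f_i-\nabla^2f\|$ can take the place of $L$ (Karimireddy et al., 2020; Patel et al., 2022). It is also known that a uniform variance bound forces quadratic components to share a Hessian (see Patel et al., 2026). Our main lemma is a quantitative form of this fact, for every order $p$ and every subset of the components. It rests on an inequality of Kolmogorov (1939).

## 3. The Algorithm

Our upper bounds cover the following variants of (2), all with a constant stepsize.

**Example 3.1 (Incremental Gradient).** This is (2) as written.

**Example 3.2 (Single Shuffle).** The components are permuted once, and then (2) is run. Our upper bounds hold for every outcome of the permutation.

**Example 3.3 (Moving average).** The iterates are unchanged, but the reported points are $\bar x_t=\frac1n\sum_{s=t}^{t+n-1}x_s$.

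We compare these algorithms with a much larger family.

**Definition 3.4 (Admissible methods).** A method knows $x_0$ and all constants of Section 4. At each step it queries a pair $(i,x)$ and receives the value and all existing derivatives of $f_i$ at $x$. An output counts as one more query. The method is *admissible* if it is of one of two types:

- *deterministic:* each pair $(i,x)$ is a function of the earlier answers;
- *randomized with a prescribed order:* the sequence of indices is non-random and fixed in advance, and the points depend on the earlier answers and a random seed.

This includes incremental Newton and tensor methods, methods with momentum or stored gradients, and deterministic greedy data selection.

## 4. Assumptions

Throughout, $n\ge3$ and $e_i:=\nabla f_i-\nabla f$. Norms of derivatives are operator norms. The first two assumptions are those behind (3).

**Assumption 4.1.** Every $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le F_0$.

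**Assumption 4.2.** For some $\sigma>0$ and all $x\in\mathbb R^d$, we have $\frac1n\sum_i\|e_i(x)\|^2\le\sigma^2$.

**Assumption 4.3.** For an integer $p\ge1$ and some $H\ge0$, every $f_i-f$ has an $H$-Lipschitz $p$-th derivative.

We write $\mathcal F_p$ for the class of instances $(f_1,\dots,f_n,x_0)$, of any dimension, that satisfy all three. If each $\nabla^pf_i$ is $L_p$-Lipschitz, Assumption 4.3 holds with $H=2L_p$. In particular, for $p=1$ and $H=2L$ it imposes nothing new. A term shared by all components does not contribute to $H$.

### 4.1 Quantifying how fast the noise changes

**Definition 4.4 (Effective smoothness).** For $s>0$, let
$$\Lambda(s):=\min\{L,\ H^{1/p}s^{1-1/p}\}.$$

A function on the line that is bounded by $s$, and whose $p$-th derivative is bounded by $H$, has slope $O(H^{1/p}s^{1-1/p})$. Thus $\Lambda(s)$ measures how fast noise of size $s$ can change. For $p\ge2$, small noise changes slowly.

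### 4.2 A longer correlation time

A group of $\tau$ components may carry all of the variance, so its noise may have size $\sigma\sqrt{n/\tau}$. We therefore choose the correlation time from the relation
$$\gamma\,\tau\,\Lambda\big(\sigma\sqrt{n/\tau}\big)\approx1$$
in place of $\gamma\tau L\approx1$.

**Informal explanation.** At any one point, at most $n\sigma^2/\varepsilon$ components have a gradient error above $\sqrt\varepsilon$. To mislead IG for longer than that, the set of such components must change. This requires the iterate to move a distance of about $\sqrt\varepsilon/\Lambda(\sqrt\varepsilon)$. A path that descends with slope $\sqrt\varepsilon$ has length at most $F_0/\sqrt\varepsilon$, so it has room for $\Lambda(\sqrt\varepsilon)F_0/\varepsilon$ such moves. The complexity is the product of the two counts.

## 5. Main theorems

Define
$$T^\star(\varepsilon):=\frac{LF_0}{\varepsilon}+n\min\Big\{1,\frac{\sigma^2}{\varepsilon}\Big\}\Big(1+\frac{\Lambda(\sqrt\varepsilon)F_0}{\varepsilon}\Big).$$

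**Theorem 5.1 (Upper bound).** *Consider an instance in $\mathcal F_p$. Let $\eta\in(0,1]$, $\tau\in\{1,\dots,n\}$ and $\gamma\le1/(2L)$ satisfy $\gamma\tau\Lambda(\sigma\sqrt{n/\tau})\le\sqrt\eta/4$. Then, for every $T\ge1$, the iterates of (2) satisfy*
$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2\le\frac{2F_0}{\gamma T}+(1+\eta)\,n\sigma^2\Big(\frac1\tau+\frac1T\Big). \tag{4}$$
*If $\varepsilon\ge(1+3\eta)\sigma^2$, a suitable stepsize makes the left side at most $\varepsilon$ for $T=O(\eta^{-3/2}\,T^\star(\varepsilon))$, rounded up. The hidden constant is absolute.*

**Theorem 5.2 (Lower bound).** *For every $p\ge1$ there is $c_p>0$ such that the following holds for $0<\varepsilon\le c_pLF_0$. For every admissible method there is a $C^\infty$ instance in $\mathcal F_p$ on which, with probability at least $3/4$, none of the first $\lfloor c_pT^\star(\varepsilon)\rfloor$ queried points is $\varepsilon$-stationary.*

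*If $p\ge2$ and the term $LF_0/\varepsilon$ is dropped from $T^\star$, the instance can be chosen so that every $\nabla^pf_i$ is itself $H$-Lipschitz.*

Hence **IG is minimax optimal on $\mathcal F_p$ among all admissible methods, for every $p$ and all $2\sigma^2\le\varepsilon\le c_pLF_0$.** All proofs are in the Appendix.

### 5.1 Implications for special cases

**Lipschitz gradients.** For $p=1$ and $H=2L$ we have $\Lambda\equiv L$. Theorem 5.2 shows that no admissible method improves on (3) when $\varepsilon\ge\sigma^2/2$.

**Lipschitz Hessians.** For $p=2$ and $\varepsilon\ge2\sigma^2$, IG needs
$$O\Big(\frac{LF_0}{\varepsilon}+\frac{n\sigma^2}{\varepsilon}+\frac{n\sigma^2\sqrt H\,F_0}{\varepsilon^{7/4}}\Big)$$
steps, so $n$ and $L$ no longer multiply.

For example, let $L,H,F_0$ be of order one, let $\varepsilon=2\sigma^2$ be small, and let $n\ge\varepsilon^{-1/4}$. Then (3) gives $O(\varepsilon^{-1})$ passes over the data, the same as gradient descent. Theorem 5.1 gives $O(\varepsilon^{-3/4})$ passes, the same as cubic Newton. Deterministic first-order methods that see only $f$ need $\Omega(\varepsilon^{-6/7})$ full gradients (Carmon et al., 2021; see also Zhou, 2026).

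**A given stepsize.** For $\gamma\le1/(4L)$, take $\eta=1$ and the largest allowed $\tau$. The right side of (4) becomes
$$O\Big(\frac{F_0}{\gamma T}+\frac{n\sigma^2}{T}+\sigma^2+\min\Big\{L\gamma n\sigma^2,\ \big(H^{1/p}\gamma n\sigma^2\big)^{\frac{2p}{p+1}}\Big\}\Big).$$
The first entry of the minimum is the term found by Koloskova et al. (2024). The bound holds for all valid pairs $(p,H)$ at once.

### 5.2 Below the noise level

The restriction $\varepsilon>\sigma^2$ in Theorem 5.1 is necessary.

**Theorem 5.3.** *Let $\varepsilon<\sigma^2$ and $\varepsilon\le LF_0/4$. For every $\gamma>0$ there is an instance with $d\le2$, convex quadratic components and $H=0$, on which the iterates of (2) satisfy*
$$\|\nabla f(x_t)\|^2>\varepsilon\qquad\text{for all }t<\frac{nLF_0\sqrt{\sigma^2-\varepsilon}}{8\pi\,\varepsilon^{3/2}}.$$

For $H=0$, the complexity of IG is therefore $O(LF_0/\varepsilon+n)$ at $\varepsilon=1.01\sigma^2$ and $\Omega(nLF_0/\varepsilon)$ at $\varepsilon=0.99\sigma^2$. The obstacle is an oscillation within each epoch, which averaging removes.

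**Theorem 5.4.** *Consider an instance in $\mathcal F_p$ for which $\nabla^2f$ is $\rho$-Lipschitz. Let $\gamma\le1/(2L)$, and let $T$ be a multiple of $n$. Then*
$$\frac1T\sum_{t<T}\min\{\|\nabla f(\bar x_t)\|^2,4\sigma^2\}\le\frac{2F_0}{\gamma T}+\frac{220\,n\sigma^2}{T}+b^2, \tag{5}$$
*where $b=120\,\Lambda(\sigma)\gamma n\sigma+1800\,\rho(\gamma n\sigma)^2$. If $\varepsilon\le2\sigma^2$, a suitable stepsize makes at least half of the points $\bar x_t$, $t<T$, $\varepsilon$-stationary for*
$$T=O\Big(\frac{n\sigma\Lambda(\sigma)F_0}{\varepsilon^{3/2}}+\frac{n\sigma\sqrt\rho\,F_0}{\varepsilon^{5/4}}+\frac{LF_0+n\sigma^2}{\varepsilon}\Big). \tag{6}$$

As $\varepsilon\to0$, the leading term is that of (3) with $\Lambda(\sigma)$ in place of $L$. No other way of averaging improves it.

**Theorem 5.5.** *For every $p\ge1$ there is $c_p>0$ such that the following holds for $\varepsilon\le c_p\min\{\sigma^2,LF_0\}$. For every $\gamma>0$ there is an instance in $\mathcal F_p$, with $d\le3$ and $f$ a convex quadratic, on which the convex hull of the iterates $x_0,\dots,x_T$ of (2) contains no $\varepsilon$-stationary point as long as*
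$$T\le c_p\,\frac{n\sigma\Lambda(\sigma)F_0}{\varepsilon^{3/2}}.$$

## 6. Conclusion

Above the noise level, incremental gradient benefits from every order of smoothness, and no deterministic method does better in the worst case. Below that level, the benefit requires averaging.

Our lower bounds concern a worst-case storage order and do not cover random permutations. Theorem 5.2 uses high dimension, and Theorems 5.3 and 5.5 concern constant stepsizes. We do not claim that the lower-order terms in (6) are tight.

## A. Proofs of the upper bounds

Write $g_t=\nabla f_{i_t}(x_t)$ and $\delta_\tau=2\Lambda(\sigma\sqrt{n/\tau})$.

### A.1 Useful inequalities

**Lemma A.1 (Kolmogorov, 1939).** *Let $\varphi:\mathbb R\to\mathbb R$ satisfy $|\varphi|\le M_0$, and let $\varphi^{(p-1)}$ be $M_p$-Lipschitz. Then $\varphi$ is Lipschitz with constant $\frac\pi2M_0^{1-1/p}M_p^{1/p}$.*

For $\gamma\le1/(2L)$ and any $x,g$, smoothness and polarization give
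$$f(x-\gamma g)\le f(x)-\frac\gamma2\|\nabla f(x)\|^2-\frac\gamma4\|g\|^2+\frac\gamma2\|g-\nabla f(x)\|^2. \tag{7}$$

Suppose that $\nabla^2f$ is $\rho$-Lipschitz. If $z_1,\dots,z_n$ lie within distance $r$ of their mean $\bar z$, Taylor expansion at $\bar z$ gives
$$\Big\|\frac1n\sum_s\nabla f(z_s)-\nabla f(\bar z)\Big\|\le\frac\rho2r^2. \tag{8}$$
The error bound for the trapezoid rule gives
$$|f(y)-f(x)|\le\frac{\|\nabla f(x)\|+\|\nabla f(y)\|}{2}\|y-x\|+\frac\rho{12}\|y-x\|^3. \tag{9}$$

### A.2 Main Lemma

**Lemma A.2.** *Let $W$ be a set of at most $\tau\le n$ consecutive iterations, starting at $a$, and let $Q_W=\sum_{t\in W}\|g_t\|^2$. Then*
$$\Big(\sum_{t\in W}\|e_{i_t}(x_t)-e_{i_t}(x_a)\|^2\Big)^{1/2}\le\gamma\tau\delta_\tau\sqrt{Q_W}, \tag{10}$$
$$\Big(\sum_{t\in W}\|e_{i_t}(x_t)\|^2\Big)^{1/2}\le\sqrt n\,\sigma+\gamma\tau\delta_\tau\sqrt{Q_W}. \tag{11}$$

*Proof.* Stack the errors into $E(x)=(e_{i_t}(x))_{t\in W}\in\mathbb R^{d|W|}$. The indices in $W$ are distinct, so $\|E(x)\|\le\sqrt n\sigma$ for all $x$.

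Fix $x$ and unit vectors $v\in\mathbb R^d$ and $w=(w_t)_{t\in W}\in\mathbb R^{d|W|}$. The function $\varphi(s)=\langle w,E(x+sv)\rangle$ is bounded by $\sqrt n\sigma$. Its derivative
$$\varphi^{(p-1)}(s)=\sum_{t\in W}\nabla^p(f_{i_t}-f)(x+sv)[w_t,v,\dots,v]$$
is Lipschitz with constant $H\sum_t\|w_t\|\le H\sqrt\tau$. Since $x,v,w$ are arbitrary, Lemma A.1 shows that $E$ is Lipschitz with constant
$$\frac\pi2(\sqrt n\sigma)^{1-1/p}(H\sqrt\tau)^{1/p}=\frac\pi2\sqrt\tau\,H^{1/p}\big(\sigma\sqrt{n/\tau}\big)^{1-1/p}.$$
By Assumption 4.1, $E$ is also $2L\sqrt\tau$-Lipschitz. Hence it is $\sqrt\tau\delta_\tau$-Lipschitz.

For $t\in W$ we have $\|e_{i_t}(x_t)-e_{i_t}(x_a)\|\le\sum_{s\in W}\|e_{i_t}(x_{s+1})-e_{i_t}(x_s)\|$. By Minkowski's inequality, the left side of (10) is at most
$$\sum_{s\in W}\|E(x_{s+1})-E(x_s)\|\le\sqrt\tau\delta_\tau\,\gamma\sum_{s\in W}\|g_s\|\le\gamma\tau\delta_\tau\sqrt{Q_W}.$$
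Adding $\|E(x_a)\|\le\sqrt n\sigma$ gives (11). ∎

### A.3 Proof of Theorem 5.1

Cut $\{0,\dots,T-1\}$ into at most $T/\tau+1$ windows of at most $\tau$ consecutive iterations. By hypothesis, $\gamma\tau\delta_\tau\le\sqrt\eta/2$. On each window, (11) and Young's inequality give
$$\sum_{t\in W}\|e_{i_t}(x_t)\|^2\le(1+\eta)n\sigma^2+\Big(1+\frac1\eta\Big)\frac\eta4Q_W\le(1+\eta)n\sigma^2+\frac12Q_W.$$
Sum (7) over all $t<T$, with $x=x_t$ and $g=g_t$. The terms $Q_W$ cancel, leaving
$$\frac\gamma2\sum_{t<T}\|\nabla f(x_t)\|^2\le F_0+\frac\gamma2(1+\eta)n\sigma^2\Big(\frac T\tau+1\Big).$$
This is (4).

For $\varepsilon\ge(1+3\eta)\sigma^2$, choose
$$\tau=\Big\lceil\frac{(1+3\eta)n\sigma^2}{\varepsilon}\Big\rceil\le n,\qquad\frac1\gamma=\max\Big\{2L,\frac{4\tau\Lambda(\sqrt\varepsilon)}{\sqrt\eta}\Big\}.$$
The hypothesis holds because $n\sigma^2/\tau\le\varepsilon$ and $\Lambda$ is nondecreasing. Moreover, $(1+\eta)n\sigma^2/\tau\le(1-\eta/2)\varepsilon$. So the right side of (4) is at most $\varepsilon$ once $T\ge\frac{4}{\eta\varepsilon}(F_0/\gamma+n\sigma^2)$. The claim follows from $\tau\Lambda(\sqrt\varepsilon)\le L+4n\sigma^2\Lambda(\sqrt\varepsilon)/\varepsilon$. ∎

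### A.4 Proof of Theorem 5.4

Put $h=\gamma n$ and $u=h\sigma^2$, so that $b=60\delta_nh\sigma+1800\rho h^2\sigma^2$. If $b>2\sigma$, then (5) is trivial. We may therefore assume that $h\delta_n\le1/30$ and $\rho h^2\sigma\le1/900$.

Epoch $k$ consists of the iterations $kn\le t<(k+1)n$. With sums taken over this epoch, define
$$G_k^2=\frac1n\sum_t\|g_t\|^2,\qquad D_k=\frac\gamma2\sum_t\big(\min\{\|\nabla f(\bar x_t)\|^2,4\sigma^2\}-b^2\big).$$
Note that $D_k\le2u$. With $K=T/n$, inequality (5) is equivalent to
$$\sum_{k<K}D_k\le F_0+110u. \tag{12}$$

We use two potentials, $A_k=f(x_{kn})$ and $B_k=f(\bar x_{kn})$. Call epoch $k$ *calm* if $G_k\le4\sigma$. By (11), the root mean square of $\|e_{i_t}(x_t)\|$ over epoch $k$ is at most $\sigma+G_k/30$.

**Epochs that are not calm.** Here $\sigma+G_k/30\le G_k/2$, so (7) gives
$$A_{k+1}\le A_k-hG_k^2/8. \tag{13}$$
The decrease is at least $2u\ge D_k$. If $G_k>30\sigma$, it is at least $112u$.

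**Calm epochs.** Here the root mean square of $\|\nabla f(x_t)\|$ is at most $6\sigma$, and the path has length at most $4h\sigma$. By smoothness and Cauchy–Schwarz,
$$\sum_t|f(x_{t+1})-f(x_t)|\le h\cdot6\sigma\cdot4\sigma+\frac h4(4\sigma)^2=28u.$$
Some iterate $x_s$ of the epoch has $\|\nabla f(x_s)\|\le6\sigma$. By (8), $\|\nabla f(\bar x_{kn})\|\le6.01\sigma$. Hence (9) gives $|B_k-f(x_s)|\le26u$, and
$$|B_k-A_k|\le54u,\qquad|B_k-A_{k+1}|\le54u. \tag{14}$$

**Descent of the average.** Suppose that $G_k,G_{k+1}\le30\sigma$. For $t$ in epoch $k$, let $W=\{t,\dots,t+n-1\}$. Then $Q_W\le n(60\sigma)^2$, and the path over $W$ has length at most $60h\sigma$.

We have $\bar x_{t+1}=\bar x_t-\gamma\bar g_t$, where $\bar g_t=\frac1n\sum_{s\in W}g_s$. Every index occurs once in $W$, so $\sum_{s\in W}e_{i_s}(x_t)=0$ and
$$\bar g_t-\nabla f(\bar x_t)=\frac1n\sum_{s\in W}\big(e_{i_s}(x_s)-e_{i_s}(x_t)\big)+\Big(\frac1n\sum_{s\in W}\nabla f(x_s)-\nabla f(\bar x_t)\Big).$$
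By (10) and (8), this vector has norm at most $b$. Applying (7) to the points $\bar x_t$ gives
$$B_{k+1}\le B_k-D_k. \tag{15}$$

**Summing up.** Let $k<k'$ be calm epochs with no calm epoch between them. We claim that
$$B_{k'}\le B_k-\sum_{j=k}^{k'-1}D_j. \tag{16}$$
If $G_j\le30\sigma$ for all $k<j<k'$, this follows from (15). Otherwise, (13) and (14) give
$$B_{k'}\le B_k+108u-112u-2(k'-k-2)u=B_k-2(k'-k)u,$$
which also implies (16).

If none of the first $K$ epochs is calm, (12) follows from (13). Otherwise, use (13) before the first calm epoch and after the last one, and use (16) in between. Switching potentials twice costs $108u$ by (14). The last calm epoch contributes $D_k\le2u$. Since $A_0-A_K\le F_0$, we obtain (12).

For (6), take the largest $\gamma\le1/(2L)$ with $b^2\le\varepsilon/4$. Then
$$1/\gamma=O\big(L+n\sigma\Lambda(\sigma)\varepsilon^{-1/2}+n\sigma\sqrt\rho\,\varepsilon^{-1/4}\big).$$
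For $T$ as in (6), the right side of (5) is at most $\varepsilon/2$. Markov's inequality and $\varepsilon<4\sigma^2$ finish the proof. ∎

## B. Proof of Theorem 5.2

In this section, $C$ denotes constants that depend only on $p$.

### B.1 A chain with one noisy link at each point

Fix nondecreasing $C^\infty$ functions $\Psi:\mathbb R\to[0,1]$ and $\Phi:\mathbb R\to[0,4]$ such that
$$\Psi=0\text{ on }(-\infty,\tfrac12],\qquad\Psi=1\text{ on }[1,\infty),\qquad\Phi'=1\text{ on }[-1,1].$$
Let $N\ge1$. For $y\in\mathbb R^N$, with the convention $y_0=1$, define
$$\ell_j(y)=-\Psi(y_{j-1})\Phi(y_j),\qquad s_j(y)=\sum_{l\ge j}\Psi(2y_l),\qquad\tilde\ell_j=\ell_j\cdot(1-\Psi(s_j)).$$

Let $0\le k\le n/2$, and let $S_1,\dots,S_N\subset\{1,\dots,n\}$ have size $k$. Put $c_{ij}=-1$ for $i\in S_j$ and $c_{ij}=k/(n-k)$ otherwise. Define
$$P=\sum_{j=1}^N\ell_j,\qquad U_i=\sum_{j=1}^Nc_{ij}\tilde\ell_j.$$

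**Lemma B.1.**

*(a) We have $-4N\le P\le0$, $\|\nabla P\|\le C\sqrt N$, and $\|\nabla^qP\|\le C$ for $2\le q\le p+1$.*

*(b) We have $\sum_iU_i=0$, $\frac1n\sum_i\|\nabla U_i\|^2\le Ck/n$, and $\|\nabla^qU_i\|\le C$ for $1\le q\le p+1$.*

*(c) On the open set where $y_l<1/4$ for all $l\ge j$,*
$$(P+U_i)(y)=\sum_{l<j}(\ell_l+c_{il}\tilde\ell_l)(y_1,\dots,y_{j-1},0,\dots,0)+(1+c_{ij})\ell_j(y). \tag{17}$$

*Proof.* (a) The first two bounds are immediate. For unit vectors $a^1,\dots,a^q$, let $a^r_{[j]}$ denote the restriction of $a^r$ to the coordinates $j-1$ and $j$. Then
$$|\nabla^qP[a^1,\dots,a^q]|\le C\sum_j\|a^1_{[j]}\|\,\|a^2_{[j]}\|\le2C.$$

(b) Outside $O_j=\{y:y_{j-1}>1/2,\ s_j(y)<1\}$, the function $\tilde\ell_j$ vanishes together with all its derivatives. The sets $O_j$ are disjoint: if $y\in O_{j'}$ with $j'>j$, then $s_j(y)\ge\Psi(2y_{j'-1})=1$.

Since $\Psi\ge0$, we have $(\Psi')^2\le2\|\Psi''\|_\infty\Psi$. Hence $\|\nabla s_j\|^2\le Cs_j\le C$ on $O_j$. The higher derivatives of $s_j$ are bounded as in (a). By the chain and product rules, $\|\nabla^q\tilde\ell_j\|\le C$.

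At each point, at most one $j$ contributes to the derivatives of the $U_i$. The claims now follow from
$$\sum_ic_{ij}=0,\qquad\frac1n\sum_ic_{ij}^2=\frac{k}{n-k}\le\frac{2k}n,\qquad|c_{ij}|\le1.$$

(c) On this set, $\ell_l=\tilde\ell_l=0$ for $l>j$. Also $\Psi(2y_l)=0$ for $l\ge j$. Therefore $\tilde\ell_j=\ell_j$, and the terms with $l<j$ do not depend on $y_j,\dots,y_N$. ∎

### B.2 Hiding the chain

Let $V\in\mathbb R^{d\times N}$ have orthonormal columns $v_1,\dots,v_N$. For $R\ge1$, let
$$\Pi(x)=\big(1-\Psi(\|x\|^2/(2R^2))\big)\,x.$$
This map is the identity for $\|x\|\le R$. It satisfies $\|\Pi\|^2\le2R^2$ and $\|\nabla^q\Pi\|\le CR^{1-q}$ for $1\le q\le p+1$. Hence the gradient of $x\mapsto P(V^\top\Pi(x))$ has norm at most $C_0\sqrt N$, for a constant $C_0\ge1$ independent of $R$. Set $R=1+2C_0\sqrt N$, $x_0=0$, and
$$\hat f_i(x)=\tfrac14\|x\|^2+(P+U_i)(V^\top\Pi(x)).$$
The mean of these functions is $\hat f(x)=\frac14\|x\|^2+P(V^\top\Pi(x))$.

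In the chain rule for a derivative of order $q\ge2$, the only term containing $\nabla P$ is bounded by $C\sqrt NR^{1-q}\le C$. So Lemma B.1 yields a constant $C_1\ge1$, depending only on $p$, such that:

- $\nabla\hat f_i$, $\nabla^p\hat f_i$ and $\nabla^p(\hat f_i-\hat f)$ are $C_1$-Lipschitz;
- the variance is at most $C_1k/n$;
- the initial gap is at most $4N$.

**Lemma B.2.** *If $\langle v_N,\Pi(x)\rangle<1$, then $\|\nabla\hat f(x)\|\ge1/2$.*

*Proof.* If $\|x\|\ge R$, then $\|\nabla\hat f(x)\|\ge R/2-C_0\sqrt N=1/2$. Otherwise $\Pi$ is the identity near $x$. Let $y=V^\top x$, and let $j$ be the first index with $y_j<1$. Then $\Psi(y_{j-1})=1$. Since $\Psi'\ge0$ and $\Phi\ge0$,
$$\langle v_j,\nabla\hat f(x)\rangle\le y_j/2-\Phi'(y_j).$$
The right side is at most $-1/2$, both for $-1\le y_j<1$ and for $y_j<-1$. ∎

**Lemma B.3.** *For every admissible method there are $d$, $V$ and $S_1,\dots,S_N$ such that, with probability at least $3/4$, the first $N\max\{k,1\}$ queried points all satisfy $\|\nabla\hat f\|\ge1/2$.*

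*Proof.* Split the queries into $N$ phases of length $\max\{k,1\}$. Consider a simulated run in which, during phase $j$, the oracle replaces $P+U_i$ by the right side of (17).

If $k\ge1$, we will choose $S_j$ to contain all indices queried in phase $j$. The last term of (17) is then zero, so the answers in phase $j$ can be computed without knowing $v_j$ or $S_j$. If $k=0$, each phase has a single query. In both cases, the queries of phase $j$ are determined by the seed and by $(v_l,S_l)_{l<j}$.

Suppose that in the simulated run
$$\langle v_l,\Pi(x)\rangle<1/4\quad\text{for every }j,\text{ every point }x\text{ queried in phase }j,\text{ and every }l\ge j. \tag{18}$$
By Lemma B.1(c), all simulated answers are then correct, so the simulated run is the true run. Lemma B.2 gives the conclusion. It remains to arrange (18).

For a deterministic method, take $d>N(n+1)$. Once the queries of phase $j$ are known, choose $S_j$ as above. Choose $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to all points queried so far. Since $\Pi(x)$ is a multiple of $x$, (18) holds.

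For a randomized method with a prescribed order, the sets $S_j$ can be fixed in advance. Draw $V$ uniformly. Given the seed and $v_1,\dots,v_{j-1}$, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Chebyshev's inequality, each of the at most $nN^2$ conditions in (18) fails with probability at most $32R^2/(d-N)$. For large $d$, (18) holds with probability at least $3/4$. By averaging, the same is true for some fixed $V$. ∎

### B.3 Scaling

For $\lambda\in(0,L]$, set
$$f_i(x)=3\sqrt\varepsilon\,w\,\hat f_i(x/w),\qquad w=\frac{3C_1\sqrt\varepsilon}{\lambda},\qquad N=\Big\lfloor\frac{\lambda F_0}{36C_1\varepsilon}\Big\rfloor,$$
provided that $N\ge1$. These components are $\lambda$-smooth. The initial gap is at most $F_0$, and the variance is at most $9C_1\varepsilon k/n$. Both $\nabla^pf_i$ and $\nabla^p(f_i-f)$ are Lipschitz with constant $\lambda^p\varepsilon^{-(p-1)/2}$. By Lemma B.3, with probability at least $3/4$ the first $N\max\{k,1\}$ queried points have $\|\nabla f\|\ge\frac32\sqrt\varepsilon$.

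Let $m=n\min\{1,\sigma^2/\varepsilon\}$. It suffices to prove a lower bound for each of the three terms of $T^\star$ separately.

**The term $LF_0/\varepsilon$.** Take $\lambda=L$ and $k=0$. Then all $f_i$ equal $f$, so the instance is in $\mathcal F_p$. For small $c_p$ we have $N\ge1$, and so $N\ge LF_0/(72C_1\varepsilon)$.

**The term $m\Lambda(\sqrt\varepsilon)F_0/\varepsilon$.** If $\Lambda(\sqrt\varepsilon)F_0<36C_1\varepsilon$, this term is $O(m)$ and is covered by the next case. Otherwise take $\lambda=\Lambda(\sqrt\varepsilon)$ and $k=\lfloor m/(9C_1)\rfloor$. Then $\lambda^p\varepsilon^{-(p-1)/2}\le H$, the variance is at most $\sigma^2$, and
$$N\max\{k,1\}\ge\frac{\Lambda(\sqrt\varepsilon)F_0}{72C_1\varepsilon}\cdot\frac{m}{18C_1}.$$

**The term $m$.** Let $k=\lfloor m/8\rfloor$, which we may assume is positive. Let $v$ be a uniformly random coordinate vector of $\mathbb R^{4k}$, and put
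$$f_i(x)=\frac L2\|x\|^2+2\sqrt\varepsilon\,(1+c_{i1})\langle v,x\rangle,\qquad x_0=0.$$
Here $S_1$ contains the first $k$ indices that the method queries when it is answered with $\frac L2\|x\|^2$. The variance is at most $8\varepsilon k/n\le\sigma^2$, the gap is $2\varepsilon/L\le F_0$, and the differences $f_i-f$ are linear.

The first $k$ answers do not depend on $v$. Since $\nabla f(x)=Lx+2\sqrt\varepsilon\,v$, each point is $\varepsilon$-stationary for at most one choice of $v$. The first $k$ queries therefore succeed with probability at most $1/4$, and the same holds for some fixed $v$.

For $p\ge2$, every $\nabla^pf_i$ is $H$-Lipschitz in the last two cases. This proves the final sentence of the theorem. ∎

## C. Unavoidable errors below the noise level

Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=e^{2\pi\mathrm i/n}$. In both proofs, $\varepsilon\le LF_0/4$.

**Small stepsizes.** Let $f^\circ(y)=-2\sqrt\varepsilon\,y+\varepsilon y^2/F_0$ on $\mathbb R$. This function is $L/2$-smooth, and its gap at $y_0=0$ is $F_0$. If all components equal $f^\circ$, Bernoulli's inequality gives
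$$(f^\circ)'(y_t)=-2\sqrt\varepsilon\,(1-2\gamma\varepsilon/F_0)^t<-\sqrt\varepsilon\qquad\text{for }t<\frac{F_0}{4\gamma\varepsilon}. \tag{19}$$
The derivative is affine, so the same inequality holds on the convex hull of these iterates.

### C.1 Proof of Theorem 5.3

Let $\gamma_1=\frac{2\pi}{nL}\sqrt{\varepsilon/(\sigma^2-\varepsilon)}$. For $\gamma\le\gamma_1$, the claim follows from (19). For $\gamma>\gamma_1$, take $0<s\le\sigma$ and
$$f_i(z)=\frac L2|z|^2-s\operatorname{Re}(\bar z\,\omega^{i-1}).$$
Then $f(z)=\frac L2|z|^2$ and the variance is $s^2$. With $a=\gamma L$, the iteration is $z_{t+1}=(1-a)z_t+\gamma s\omega^t$. We start it on its periodic orbit $z_t=\gamma s\omega^t/(\omega-1+a)$. Along this orbit,
$$\|\nabla f(z_t)\|^2=\frac{a^2s^2}{a^2+(1-a)|\omega-1|^2}\ge\frac{a^2s^2}{a^2+(2\pi/n)^2}.$$
For $s=\sigma$ this exceeds $\varepsilon$, because $\gamma>\gamma_1$. Decrease $s$ if necessary, so that the constant value of $\|\nabla f(z_t)\|^2$ lies in $(\varepsilon,2\varepsilon]$. The initial gap is then at most $\varepsilon/L\le F_0$, and no iterate is ever $\varepsilon$-stationary. ∎

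### C.2 Proof of Theorem 5.5

We let a rotation in $z$ create a drift in $y$ that exactly cancels the gradient of $f^\circ$.

Write $x=(z,y)\in\mathbb C\times\mathbb R$. Fix a compactly supported $C^\infty$ function $\chi$ that equals $1$ on the ball of radius $2$. For $\theta\in[0,1]$, define
$$r_i(z,y)=\chi(z,y)\operatorname{Re}\big(\bar z\,\omega^{i-1}(1+\mathrm i\theta y)\big).$$
These functions sum to zero. Their derivatives of orders $1$ to $p+1$ are bounded by a constant $C$ that depends only on $p$. Set
$$s=\frac\sigma C,\qquad R=\frac{\gamma s}{2\sin(\pi/n)},\qquad w=\max\Big\{\frac{2\sigma}{\Lambda(\sigma)},R\Big\},\qquad f_i(x)=f^\circ(y)+sw\,r_i(x/w).$$
We may assume $\Lambda(\sigma)>0$, since otherwise (19) suffices.

Then $f(x)=f^\circ(y)$ and $\|e_i\|\le\sigma$. Each $e_i$ is Lipschitz with constant $\sigma/w\le L/2$, and each $\nabla^p(f_i-f)$ is Lipschitz with constant $\sigma/w^p\le H$. So the instance is in $\mathcal F_p$ for any starting point with $y=0$.

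Let $z_t=\gamma s\omega^t/(1-\omega)$, so that $|z_t|=R\le w$. At the point $(z_t,0)$,
$$\nabla_zf_{i_t}=s\omega^t,\qquad\partial_yf_{i_t}=-2\sqrt\varepsilon+\frac{\theta s}{w}\operatorname{Re}(\mathrm i\,\bar z_t\omega^t)=-2\sqrt\varepsilon+\theta s\,\frac Rw\cos\frac\pi n.$$

Suppose that
$$\gamma\ge\gamma_2:=\frac{16\pi C^2\sqrt\varepsilon}{n\sigma\Lambda(\sigma)}.$$
For small $c_p$ we have $s\ge4\sqrt\varepsilon$. Together with $R\ge\gamma sn/(2\pi)$, this gives $sR/w\ge4\sqrt\varepsilon$. Since $\cos(\pi/n)\ge1/2$, some $\theta\in[0,1]$ makes $\partial_yf_{i_t}(z_t,0)=0$ for all $t$.

Also $z_t-\gamma s\omega^t=z_{t+1}$. Started at $(z_0,0)$, the method therefore visits exactly the points $(z_t,0)$. On the whole plane $y=0$ we have $\|\nabla f\|^2=4\varepsilon$, so no average of the iterates is ever $\varepsilon$-stationary.

For $\gamma<\gamma_2$, use (19). It applies to all
$$t\le\frac{F_0}{4\gamma_2\varepsilon}=\frac{n\sigma\Lambda(\sigma)F_0}{64\pi C^2\,\varepsilon^{3/2}},$$
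which completes the proof. ∎
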